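# A square-root law for the switching sequences of model gene networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how unpredictable the order of threshold crossings can be in a continuous-time switching network with Boolean production rates, equal decay rates and no autoregulation. Work on the inverse problem has modeled this order as a random walk, in which each of the $N$ genes is equally likely to switch next. We show that a network with at most $K$ regulators per gene produces at most $(\sqrt K+\sqrt{K+1})^Z$ sequences of $Z$ switches, up to a factor polynomial in $Z$, provided that at each switch the other genes keep a fixed distance from their thresholds. It follows that every stationary regime, with or without such a margin, has entropy at most $\log(\sqrt K+\sqrt{K+1})$ per switch, however many genes there are. We construct networks that attain this growth rate up to a constant factor, from suitably chosen initial conditions. The largest entropy of a stationary regime is therefore $\frac12\log K+O(1)$. We also show that the margin cannot be dropped from the count: with 17 regulators per gene, the growth rate of all switching sequences is unbounded as $N$ increases.

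*Keywords:* Genetic network; Glass network; Symbolic dynamics; Entropy; Discrepancy

## 1. Introduction

Continuous-time switching networks (Glass, 1975) describe genes whose expression levels vary continuously but whose interactions are Boolean. A trajectory can be summarized by the order in which the genes cross their thresholds. In large, randomly generated networks this order is often irregular (Glass and Hill, 1998; Mestl et al., 1997).

To estimate the data needed for network inference, Perkins et al. (2006) treated the identity of each switching gene as an independent uniform choice among all $N$ genes. They offered this as a convenient approximation, noting that Mestl et al. (1997) had seen deviations from it in simulations. The approximation raises an extremal question. How close can any network come to a random walk? Is the effective number of candidates for the next switch set by the number of genes, or by the number of regulators per gene?

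Earlier work on entropy treats one network at a time. Farcot (2006) bounded the entropy of a network by that of its transition graph on Boolean states. Wild and Edwards (2024) gave a convergent sequence of refinements of this bound. The transition graph can suggest an entropy of order $\log N$ even when each gene has one regulator: for $N/3$ uncoupled three-gene negative feedback loops, every state has at least $N/3$ successors. Edwards (2019) found a horseshoe in a four-gene network and asked how the connection structure constrains chaos. We know of no earlier determination of how the largest entropy depends on connectivity.

We consider networks with Boolean production rates, equal decay rates, no autoregulation and at most $K$ regulators per gene. In Section 4, we show that the effective number of candidates is at most $\sqrt K+\sqrt{K+1}$. This holds for trajectories that keep a margin from simultaneous crossings, and for all stationary regimes. In Section 5, we construct networks that reach a constant multiple of $\sqrt K$. In Section 6, we show that no bound in terms of $K$ holds if all trajectories are counted.

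Bounding entropy by volume expansion is a classical idea (Ruelle, 1978). For piecewise affine maps, meeting discontinuities are known to contribute an additional term (Buzzi, 1997; Kruglikov and Rypdal, 2006). Our upper bound follows this pattern. The new ingredients are an estimate of the expansion in terms of $K$ alone and the two constructions.

## 2. Continuous-time switching networks

Gene $i$ has an expression level $x_i(t)\in[0,1]$ and a Boolean state $X_i$, which is 1 above the threshold $\frac12$ and 0 below it. The dynamics is

$$\frac{dx_i}{dt}=f_i(X)-x_i. \tag{1}$$

Here $f_i$ takes values in $\{0,1\}$ and depends on at most $K\ge1$ genes, the regulators of $i$, which do not include $i$ itself. Throughout, "network" means a system of this form. A gene that reaches its threshold crosses it, and at that instant we assign it its new state. We follow a trajectory only as long as genes cross one at a time.

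These systems have a well-known linear structure (Glass and Pasternack, 1978; Mestl et al., 1996; Edwards, 2000), which we use in the following form. Put $s=e^t$, $y_i=s(2x_i-1)$, $F_i=2f_i-1$ and $Y_i=2X_i-1$. Then Eq. (1) becomes

$$\frac{dy_i}{ds}=F_i,\qquad |y_i|\le s. \tag{2}$$

Every gene thus moves at unit speed. Let $\tau_i=s-F_iy_i$ be the time, past or future, at which its present straight path meets the threshold. The vector $\tau$ is constant between switches. Call gene $i$ *approaching* if $F_i\ne Y_i$. The next gene to switch is the approaching gene $j$ with the smallest $\tau_j$.

When $j$ switches, the genes in some set $S$ reverse direction. All of them are regulated by $j$, so $j\notin S$. The vector $\tau$ changes by

$$\tau_i\mapsto2\tau_j-\tau_i\quad(i\in S),\qquad \tau_i\mapsto\tau_i\quad(i\notin S). \tag{3}$$

This linear map is determined by $j$ and the Boolean state.

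## 3. Switching sequences

A *switching sequence* of length $Z$ consists of an initial Boolean state and the list of the first $Z$ genes to switch. Let $W(Z)$ be the number of such sequences that a network produces, over all initial conditions. The random walk has $2^NN^Z$ of them.

Fix $0<\eta\le\frac12$. A switch is *clear* if at that moment every other gene has $|x_i-\frac12|\ge\eta$. Otherwise it is a *close call*. Let $W_\eta(Z)$ count the sequences produced by trajectories whose first $Z$ switches are clear. The *record* of a trajectory lists which of its first $Z$ switches are close calls, and which gene switches at each of them.

A *stationary regime* is a probability measure on states with exactly one gene at threshold that is invariant under the map to the next switch. We require that map to be defined almost everywhere, but we impose no margin. Its entropy per switch is

$$h=\lim_{Z\to\infty}\frac1Z\operatorname{Ent}(\text{switching sequence of length }Z),$$

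where Ent is Shannon entropy and logarithms are natural. We regard $e^h$ as the effective number of candidates for the next switch. For the random walk, $e^h=N$.

## 4. The number of sequences a network can produce

How quickly can nearby trajectories come to differ in their order of switches? Write $\sigma(K)=\sqrt K+\sqrt{K+1}$.

**Theorem 1.** *In a network of $N$ genes with at most $K$ regulators per gene, the trajectories with any one record produce at most*

$$\left(\frac{16\sqrt N\,Z}{\eta}\right)^{N}\sigma(K)^Z \tag{4}$$

*switching sequences of length $Z\ge1$. In particular, Eq. (4) bounds $W_\eta(Z)$.*

*Proof.* We assign an ellipsoid to each sequence and compare volumes.

First we choose a norm. A gene may have many targets, and the norm must compensate for this. Put $\kappa=K(1+1/Z)$. Let $p_k(j)$ count the walks of length $k$ starting at $j$ along arrows from regulators to targets, and set

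$$w_j=\sum_{k\ge0}\kappa^{-k}p_k(j).$$

Counting walks backward gives $\sum_jp_k(j)\le NK^k$. Hence

$$w_j\ge1,\qquad \sum_jw_j\le N(Z+1),\qquad \sum_{i:\,j\text{ regulates }i}w_i=\kappa(w_j-1)\le\kappa w_j.$$

Let $\Omega=\operatorname{diag}(w_j)$, and write $\tilde T=\Omega^{1/2}T\Omega^{-1/2}$ for any matrix $T$.

If $T$ is the map (3), then $\tilde T$ is a diagonal sign matrix times the shear $I-ue_j^{\top}$, where

$$u=2\sum_{i\in S}\sqrt{w_i/w_j}\,e_i.$$

We have $u\perp e_j$ and $|u|^2\le4\kappa$. The shear has singular values $\gamma,1,\dots,1,\gamma^{-1}$, with

$$\gamma=\tfrac12|u|+\sqrt{1+\tfrac14|u|^2}\le\sigma(\kappa).$$

Thus every exterior power of $\tilde T$ has norm at most $\sigma(\kappa)$.

Now fix an initial Boolean state and a record. For each sequence, choose a trajectory that produces it. Let $\tau^0\in[0,2]^N$ be its vector $\tau$ at $s=1$, let $T_z$ be the map (3) at its $z$th switch, and put $D_z=T_z\cdots T_1$, with $D_0=I$. The ellipsoid of the sequence is

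$$\Big\{\tau^0+\xi:\ \sum_{z=0}^{Z-1}|\Omega^{1/2}D_z\xi|^2<\eta^2\Big\}\subset[-1,3]^N.$$

These ellipsoids are disjoint, because any point $\tau$ of one determines its sequence. Indeed, suppose the first $z-1$ switches have been recovered. They determine $D_{z-1}$ and the set of approaching genes. If the $z$th switch is a close call, the record names the gene. If it is a clear switch of gene $j$ at time $s\ge1$, every other approaching gene $i$ satisfies

$$(D_{z-1}\tau^0)_i-(D_{z-1}\tau^0)_j=|y_i(s)|\ge2\eta.$$

Each coordinate of $D_{z-1}\tau$ differs from that of $D_{z-1}\tau^0$ by less than $\eta$. So $j$ is also the approaching gene with the smallest coordinate of $D_{z-1}\tau$.

The unit ball has volume at least $(2/\sqrt N)^N$. Each ellipsoid therefore has volume at least

$$\left(\frac{2\eta}{\sqrt N}\right)^N\Big(\det\Omega\cdot\det\sum_{z<Z}\tilde D_z^\top\tilde D_z\Big)^{-1/2}.$$

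The inequality of arithmetic and geometric means gives $\det\Omega\le(Z+1)^N$. By the Cauchy–Binet formula, the second determinant is a sum of $\binom{NZ}{N}\le(eZ)^N$ terms of the form

$$\big|\tilde D_{z_1}^\top e_{a_1}\wedge\cdots\wedge\tilde D_{z_N}^\top e_{a_N}\big|^2,\qquad z_1\le\dots\le z_N.$$

To build this wedge product, start with $e_{a_N}$ and apply $\tilde T_{z_N}^\top,\dots,\tilde T_{z_{N-1}+1}^\top$ in turn. Then wedge with $e_{a_{N-1}}$, and continue in the same way down to $\tilde T_1^\top$. Each $\tilde T_z^\top$ acts at most once, through an exterior power. Wedging with a unit vector does not increase the norm. So each term is at most $\sigma(\kappa)^{2Z}\le e\,\sigma(K)^{2Z}$.

Dividing $4^N$ by the resulting volume, and allowing for $2^N$ initial Boolean states, gives at most

$$\sqrt e\,\big(4\sqrt{2eN}\,Z/\eta\big)^N\sigma(K)^Z$$

sequences. This is less than Eq. (4). ∎

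The margin disappears when we pass to entropy.

**Corollary 1.** *Every stationary regime of a network with at most $K$ regulators per gene satisfies*

$$e^h\le\sqrt K+\sqrt{K+1}. \tag{5}$$

*Proof.* Let $p$ be the probability that a given switch is a close call. By subadditivity, the record has entropy at most $Z\psi(p)$, where

$$\psi(p)=-p\log p-(1-p)\log(1-p)+p\log N.$$

Given the record, the entropy of the sequence is at most the logarithm of Eq. (4). Thus $h\le\psi(p)+\log\sigma(K)$. Almost surely only one gene is at threshold during a switch, so $p\to0$ as $\eta\to0$. ∎

The weights $w_j$ are finite for any fixed $\kappa$ above the spectral radius of the adjacency matrix of the regulatory graph. The same proof therefore gives Eq. (5) with that spectral radius in place of $K$.

## 5. Networks that attain the bound

Is the square root an artifact of the volume estimate? The next result shows that it is not.

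**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $K\ge1$, there are a network with at most $K$ regulators per gene and a margin $\eta>0$ such that*

$$\limsup_{Z\to\infty}W_\eta(Z)^{1/Z}\ge c\sqrt K.$$

*This network has $O(K\log(K+1))$ genes and has a stationary regime with $e^h\ge c\sqrt K$.*

The network is a ring of layers. Each layer switches in bursts of about $\sqrt K$ genes, and the order within a burst is almost free. The gaps between switches are passed to the next layer through a Hadamard matrix, which amplifies them enough to select the next orders. To keep all gaps positive we need the following lemma, proved in Appendix A.

**Lemma 1.** *Divide $n$ coordinates into blocks of size $b$, a power of two. Let $H$ be a matrix of signs with $n$ rows and at most $n$ columns. Suppose that within each block the entries of $p\in\mathbb R^n$ sum to zero and increase in steps of at most $\frac32$. Then at least $(c_1b)^n$ block-preserving permutation matrices $\Pi$ satisfy*

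$$|H^\top\Pi p|_\infty\le14\,b\sqrt n,$$

*where $0<c_1<1$ is an absolute constant.*

*Proof of Theorem 2.* We first describe the network. Let $n=4^\nu$ with $\nu\ge11$, and put

$$b=\sqrt n/128,\qquad q=n/b,\qquad m=n-q,\qquad L=5\nu.$$

The function $r^2+r^{2-L}-2$ changes sign between $\frac43$ and $\sqrt2$. Fix a root $r$ in this interval and put $\lambda=r^{-L}$. Then

$$1+\lambda=2r^{-2},\qquad\lambda<1/n. \tag{6}$$

Take the Sylvester–Hadamard matrices of orders $q$ and $b$, whose first rows and columns consist of ones. Delete the first column of the second matrix, and let $H$ be the Kronecker product of the two. Its $n$ rows form $q$ blocks of size $b$. Its $m$ columns are indexed by pairs $(\beta,k)$, with $1\le\beta\le q$ and $1\le k<b$. Let $P$ average over each block, and let $*$ denote the first row, which consists of ones. Orthogonality gives

$$H^\top H=nI,\qquad HH^\top=n(I-P),\qquad PH=0,\qquad H\mathbf1=n(I-P)e_*. \tag{7}$$

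The network has $L$ layers. Each contains $n$ *signal genes*, indexed by the rows of $H$, and $q+1$ *clock genes*, indexed by $\{1,\dots,q,*\}$. Signal gene $i$ is driven by clock $d(i)$. This is the index of its block, except that $d(*)=*$.

We index the layers by all integers $g$, with the convention $y_{g+L,\alpha}=-y_{g,\alpha}$ for each gene $\alpha$ of a layer. The rates of clock genes and signal genes are, respectively,

$$F_{g,d}=Y_{g-2,d},\qquad F_{g,i}=Y_{g-2,d(i)}\prod_{\beta=1}^q\chi_{i\beta}(k_\beta). \tag{8}$$

Here $k_\beta$ counts the signal genes in block $\beta$ of layer $g-1$ whose sign equals $Y_{g-2,d(i)}$. We set $\chi_{i\beta}(0)=\chi_{i\beta}(b)=1$, and otherwise $\chi_{i\beta}(k)=-H_{i,(\beta,k)}$. Both sides of each rule change sign when $g$ increases by $L$, so the rules are well defined. Each gene has at most $n+1$ regulators, and none regulates itself.

Next we write down equations for the switching times. In *generation* $g$, each variable $y_{g,\alpha}$ will cross zero upward. By our convention, it crossed downward in generation $g-L$. Put

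$$\varepsilon=\frac1{100nq},\qquad a_\beta=1+\frac{\beta}{8q},\qquad a_*=a_1-\frac{\varepsilon n}{r(1+\lambda)}.$$

Let clock $d$ cross at time $a_dr^g$. This solves the first rule in Eq. (8), because by Eq. (6) its turning time $a_dr^{g-2}$ lies midway between $a_dr^{g-L}$ and $a_dr^g$.

Let signal gene $i$ of block $\beta$ cross at time

$$s_{g,i}=r^g(a_\beta+\varepsilon u_i^g).$$

Write the successive gaps between crossings in that block as $\varepsilon r^g\ell^g_{(\beta,k)}$. We will arrange that

$$\tfrac12\le\ell^g_{(\beta,k)}\le\tfrac32,\qquad1\le u_i^g\le2n. \tag{9}$$

Under these conditions, generation $g$ lies inside $(r^g,\frac54r^g)$. Different generations do not overlap, and neither do different blocks. Each switch in generation $g$ is at least $\varepsilon r^g/2$ from every other switch.

Between $s_{g-L,i}$ and $s_{g,i}$, the variable $y_{g,i}$ falls until time $a_{d(i)}r^{g-2}$. It then rises, except that it falls during those gaps $(\beta,k)$ of generation $g-1$ for which $H_{i,(\beta,k)}=1$. It returns to zero at $s_{g,i}$ exactly when

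$$s_{g,i}+s_{g-L,i}=2a_{d(i)}r^{g-2}+\varepsilon r^{g-1}\big((J+H)\ell^{g-1}\big)_i,$$

where $J$ is the $n\times m$ matrix of ones. By Eq. (6), this is equivalent to

$$u^g+\lambda u^{g-L}=r^{-1}\big((J+H)\ell^{g-1}-ne_*\big).$$

Put $\ell^g=\mathbf1+\delta^g$, $v^g=(I-P)u^g$ and $\bar u^g=Pu^g$. By Eq. (7), the last equation holds if

$$\delta^{g-1}=\frac rnH^\top(v^g+\lambda v^{g-L}), \tag{10}$$

$$\bar u^g+\lambda\bar u^{g-L}=r^{-1}\big(J\ell^{g-1}-nPe_*\big). \tag{11}$$

The gaps must also agree with the crossing times. This says that

$$v^g=\Pi_gV(\mathbf1+\delta^g). \tag{12}$$

Here $V$ forms the $b$ partial sums of the gaps in each block, starting with the empty sum, and subtracts their mean. The permutation $\Pi_g$ specifies the order of the genes within each block. The operator norm of $V$ is at most $b$.

We now solve these equations for many choices of the permutations. Fix $G\ge1$ and work backward from $\tilde\delta^{G+L}=0$. Given $|\tilde\delta^g|_\infty\le\frac14$, choose $\Pi_g$ by Lemma 1, with $p=V(\mathbf1+\tilde\delta^g)$, and put

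$$\tilde\delta^{g-1}=\frac rnH^\top\Pi_gV(\mathbf1+\tilde\delta^g).$$

Then $|\tilde\delta^{g-1}|_\infty\le14r/128<\frac14$, so the procedure continues for all $g\le G+L$. There are at least $(c_1b)^n$ choices at each step.

Fix these permutations and keep $\delta^{G+L}=0$. Eqs. (10) and (12) form a fixed-point equation for bounded sequences $(\delta^g)$, in the norm $\sup_g|\delta^g|_2$. Since

$$\Big\|\frac rnH^\top\Pi_gV\Big\|\le\frac{rb}{\sqrt n}<\frac1{90},$$

the map is a contraction with constant less than $\frac12$. It moves $\tilde\delta$ only through the term containing $\lambda$, and hence by at most $\lambda\cdot\frac1{90}\cdot\frac54\sqrt n<\frac18$. Its fixed point is therefore within $\frac14$ of $\tilde\delta$. This gives the first part of Eq. (9).

Eq. (11) has the solution

$$\bar u^g=r^{-1}\sum_{j\ge0}(-\lambda)^j\big(J\ell^{g-1-jL}-nPe_*\big).$$

The entries of each bracket lie between $m/2-q\ge n/3$ and $3n/2$. The terms with $j\ge1$ contribute at most 2 in absolute value, and $|v^g|_\infty\le3b/2$. This gives the second part of Eq. (9).

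It remains to check that no gene crosses early and that the switches are clear. The reversals during a signal gene's rise last at most $\frac32n\varepsilon r^{g-1}\le r^{g-1}/48$ in total. They all end at least $r^{g-1}/12$ before $s_{g,i}$. Consequently, throughout $(s_{g-L,i},s_{g,i})$,

$$y_{g,i}(s)\le-\tfrac12\min(s-s_{g-L,i},\ s_{g,i}-s).$$

The same inequality holds for clock genes. All signs are thus as assumed. Also $|y|\le s$, since each gene has moved at unit speed from a crossing at a positive time. We have a trajectory of Eq. (2) on $1\le s\le r^G$. At a switch in generation $g$, every other gene has $|y|\ge\varepsilon r^g/4\ge\varepsilon s/5$. All switches are therefore clear with $\eta=\varepsilon/10$.

Different choices of $\Pi_0,\dots,\Pi_{G-1}$ give different sequences, so

$$W_\eta\big(G(n+q+1)\big)\ge(c_1b)^{nG}.$$

The growth rate is at least $(c_1b)^{n/(n+q+1)}\ge c_1b^{1-2/b}\ge c_1b/3$. For $K>4^{11}$, take the largest $n=4^\nu\le K-1$. Then $b\ge\sqrt K/256$, and there are $L(n+q+1)=O(K\log K)$ genes. For smaller $K$, the periodic three-gene loop described in Section 6 suffices, after decreasing $c$. Appendix B shows that the growth rate is attained by a stationary regime. ∎

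## 6. The effect of close calls

Can $W_\eta$ be replaced by $W$ in Theorem 1, perhaps at the cost of a larger function of $K$? It cannot.

**Theorem 3.** *For every $n\ge1$, there is a network with $3n+15$ genes and at most 17 regulators per gene such that $W(36G)\ge n^G$ for all $G\ge1$.*

*Proof.* Consider the three-gene loop $F_g=Y_{g-1}$, with the convention $y_{g+3}=-y_g$. A positive increasing sequence of crossing times defines a trajectory if $s_g+s_{g-3}=2s_{g-1}$. This recurrence has the solutions

$$s_g=a\varphi^g+a'(-\varphi)^{-g},$$

where $\varphi$ is the golden ratio. Taking $a'=0$ gives a periodic orbit of Eq. (1). The Boolean state repeats every six switches.

Put $\Lambda=\varphi^6=9+4\sqrt5$ and $\theta_p=\theta\Lambda^{-p}$, with $\theta>0$ small. Five uncoupled loops then provide, in period $p$, switches at the times

$$t_1=\Lambda^p,\quad t_2=3\Lambda^p,\quad t_3=4\Lambda^p,\quad t_4=6\Lambda^p+\theta_p,\quad t_5=\tfrac12(\Lambda+5)\Lambda^p+\tfrac12\theta_p.$$

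The numbers $1,3,4,5,6,\frac12(\Lambda+5)$ have norms $1,9,16,25,36,29$ in $\mathbb Q(\sqrt5)$, so no ratio of two of them is a power of $\varphi$. For small $\theta$, the 30 clock switches of a period thus occur in a fixed order, and none is near $5\Lambda^p$. Each loop switches once between successive switches of the first loop. Hence the 15 clock states determine which of the five intervals between the $t_j$ contains the current time.

Add $n$ units, each consisting of a *pair* of genes and a *flag*. The rate of the flag is the sign of the first gene of its pair. Each gene of the pair reads the 15 clock genes, its partner and the flag, and has the following rate.

| Interval | Rate |
|---|---|
| $(t_1,t_2)$ | sign of the partner |
| $(t_2,t_3)$ | $-1$ |
| $(t_3,t_4)$ | minus the sign of the flag |
| $(t_4,t_5)$ | $-1$ |
| from $t_5$ to the next $t_1$ | $+1$ |

Suppose that at $t_1$ the flag is negative and both genes of the pair have $y=u_p$, where $0<|u_p|\le2\theta_p$.

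If $u_p>0$, the pair crossed upward just before $t_1$ and keeps rising until $t_2$. Since $|y|\le s$, the flag turns positive by about $2\Lambda^p$. The pair then falls and crosses downward near $5\Lambda^p$. The flag stays positive until at least about $8\Lambda^p$ and is negative by about $10\Lambda^p$. The unit makes six switches, and adding the displacements gives $u_{p+1}=u_p-\theta_p$.

If $u_p<0$, the pair falls until $t_3$ and rises to about $-\Lambda^p$ at $t_4$. The flag stays negative, the unit makes no switch, and $u_{p+1}=u_p+\theta_p$.

Given any signs $\omega_1,\dots,\omega_G$, take $u_1=\sum_{k=1}^G\omega_k\theta_k$. Because $\Lambda>2$, induction shows that

$$u_p=\sum_{k=p}^G\omega_k\theta_k$$

and that $u_p$ has sign $\omega_p$. To realize this, start at $s=12$ with each flag negative and each pair at $y=u_1-(\Lambda-12)$. Starting at $s=12$ is only a translation of $t$.

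We can thus prescribe, in each of $G$ periods, exactly one of the $n$ units to be active. Displace the second gene of each pair by a sufficiently small amount. The two genes still have equal rates, but they now cross at different times. Varying a flag's initial value shifts its crossings without affecting the pair, so we can avoid all remaining ties. The interval $12\le s\le12\Lambda^G$ then contains $36G$ single switches, and the $n^G$ prescriptions give different sequences. ∎

## 7. Discussion

We have shown that the largest entropy per switch of a stationary regime, over networks with at most $K$ regulators per gene, is $\frac12\log K+O(1)$. For $N=50$ and $K=5$, the random walk has 5.64 bits per switch, whereas no stationary regime has more than 2.23. Even a fully connected network has $e^h\le2\sqrt N$. The networks of Theorem 2, padded with idle genes, show that the maximum over all $N$-gene networks is $(\frac12+o(1))\log N$. This is asymptotically half the entropy of the random walk.

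For the inverse problem, Eq. (5) can be read as $K\ge\sinh^2h$. The entropy of a stationary order of switches thus gives a lower bound on connectivity, without production rates or a candidate network. Our results do not contradict the sample complexity estimates of Perkins et al. (2006). Those concern waiting times for particular local events, which may resemble those of a random walk even when the full sequence is far more predictable.

Theorem 3 shows that the entropy studied by Farcot (2006), which counts all sequences, can exceed that of every stationary regime by an arbitrarily large amount. The additional sequences arise from genes that come ever closer to their thresholds without crossing.

The analysis has several limitations. It depends on Boolean production rates and equal decay rates, which together give the reflections in Eq. (3). The constant $c$ is very small, and we have not tried to optimize it. The trajectories of Theorem 2 start from specially chosen states, and we do not claim that they attract others. Whether an attractor can reach $\frac12\log K-O(1)$, and how much entropy a randomly generated network has, remain open.

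## Appendix A. Proof of Lemma 1

We use the theorem of Spencer (1985): if a matrix $B$ has at most $n$ rows, at most $n$ columns and entries in $[-1,1]$, then some sign vector $\xi$ satisfies $|B\xi|_\infty\le6\sqrt n$. We first deduce a counting version, by the pigeonhole method of that paper. Stronger counts are known (Akbas and Sra, 2026). For such a matrix, a uniformly random $\xi$ and any $t\ge1$, we claim that

$$\Pr\big(|B\xi|_\infty\le(t/2+6)\sqrt n\big)\ge\tfrac12\exp\big(-nt^{-1/4}(1+3\log t)\big). \tag{A.1}$$

Round each coordinate of $B\xi/(t\sqrt n)$ to the nearest integer $R_k$. Then $E|R_k|\le2/t$. Gibbs' inequality gives

$$\operatorname{Ent}(R_k)\le\sqrt t\,E|R_k|+\log\sum_{j\in\mathbb Z}e^{-\sqrt t|j|}\le\frac4{\sqrt t}.$$

Some level set $A$ of the vector $R$ therefore has probability at least $e^{-4n/\sqrt t}$. Let $\mu$ be the mean Hamming distance from $\xi$ to $A$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(A)\le e^{-2\mu^2/n}$, so $\mu\le\sqrt2\,n\rho$, where $\rho=t^{-1/4}$.

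By Markov's inequality, with probability at least $\frac12$ there are $a,a'\in A$ within distance $4\mu$ of $\xi$ and $-\xi$, respectively. The vector $(a-a')/2$ has entries in $\{0,\pm1\}$ and agrees with $\xi$ outside at most $12n\rho$ coordinates. Its image under $B$ has sup norm at most $t\sqrt n/2$. Filling its zero entries by Spencer's theorem gives a sign vector that satisfies the inequality in Eq. (A.1) and lies within $12n\rho$ of $\xi$. A Hamming ball of this radius contains at most

$$\rho^{-12n\rho}(1+\rho)^n\le e^{n\rho(1+3\log t)}$$

points. Eq. (A.1) follows.

Now generate a uniform block-preserving permutation in stages $j=0,\dots,\log_2b-1$. Before stage $j$, each coordinate has been assigned to an interval of $b2^{-j}$ consecutive ranks in its block. Pair off at random the coordinates assigned to each interval. For each pair, use an independent fair sign to send one member to the upper half and the other to the lower half.

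Give each coordinate the average of $p$ over its current interval. This vector is initially zero and finally $\Pi p$. At stage $j$, the members of a pair change by opposite amounts, of size at most $\frac38b2^{-j}$. Conditional on the earlier stages and the pairing, the image under $H^\top$ therefore changes by $b2^{-j}B\xi$, with $B$ as above.

Apply Eq. (A.1) with $t=2^{j/2}$ at each stage. With probability at least $b^{-1}e^{-Cn}$, where

$$C=\sum_{j\ge0}2^{-j/8}\big(1+\tfrac32j\log2\big)<\infty,$$

we obtain

$$|H^\top\Pi p|_\infty\le b\sqrt n\sum_{j\ge0}2^{-j}\big(2^{j/2-1}+6\big)\le14\,b\sqrt n.$$

There are $(b!)^{n/b}\ge(b/e)^n$ permutations in all, so $c_1=e^{-C-2}$ suffices. ∎

## Appendix B. From clear sequences to a stationary regime

Let $\mathcal C$ be the compact set of states with one gene at threshold and all others at least $\eta$ away. Let $\mathcal L$ be the set of finite lists of Boolean states produced from $\mathcal C$ by clear switches. It is closed under taking consecutive sublists. Its growth rate is at least $\limsup W_\eta(Z)^{1/Z}$, as can be seen by starting each counted trajectory at its first switch.

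Let $\Sigma_k$ be the shift of finite type whose allowed $k$-blocks are those in $\mathcal L$. Every long member of $\mathcal L$ is a path in the graph defining $\Sigma_k$, so the entropy of $\Sigma_k$ is at least the logarithm of the growth rate of $\mathcal L$. The same holds for $\Sigma=\bigcap_k\Sigma_k$, because entropy is continuous along decreasing sequences of shift spaces (Lind and Marcus, 1995, Section 4.4).

The points of $\mathcal C$ that produce a given list by clear switches form a closed set, on which the successive states depend continuously on the initial one. By compactness, every sequence in $\Sigma$ is produced by a trajectory all of whose switches are clear. The initial points of such trajectories form a compact invariant set that maps continuously onto $\Sigma$. Lift a measure of maximal entropy on $\Sigma$ to this set, and take a limit point of the time averages of the lift. The result is a stationary regime whose switching sequences have the entropy of $\Sigma$. ∎
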